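# Robust and Dynamic Influence Maximization in One Greedy Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha, Cautis, Xiao and Lakshmanan (2025) state approximation and update-time bounds for robust influence maximization in a changing network whose edge probabilities depend on an unknown hyperparameter. We give a short, self-contained proof that these bounds are achievable, with the same parameters and seed budget. It consists of one greedy invariant, one union bound and one coupling. The update time becomes worst-case, the data-dependent loss term disappears, and the guarantee holds for all update sequences at once. Our algorithm differs from theirs, and two examples show why a change is needed.

## 1 Introduction

Influence maximization (IM) asks for $k$ seed nodes from which a random cascade reaches as many nodes as possible (Kempe, Kleinberg and Tardos 2003). In applications such as viral marketing, the edge probabilities are uncertain and the network keeps changing. Saha et al. (2025) treat both difficulties together. Their main theorem, recalled in §3.4, says that $Tk$ seeds can be maintained whose worst-case spread is roughly $1-1/e$ times the best possible with $k$ seeds.

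Their algorithm, RIME, runs multiplicative weight updates (MWU) over many greedy threads, on random samples that are repaired and occasionally rebuilt. Its analysis draws on a regret bound, a random covering of the hyperparameter space, and the adaptive sampling lemmas of Peng (2021). We ask: *how much of this do the stated bounds require?*

None of these tools is needed, for three reasons.

1. The total relative shortfall of the objectives below a target cannot grow when the target is lowered. So a single greedy pass can lower its target whenever it is stuck and keep all its seeds.
2. One table of random numbers estimates spreads accurately in every network of the given size. So the analysis never has to follow the updates.
3. The stated time bound is large enough to recompute the seeds from this table after each update.

**Organization & Contributions.** We review earlier work in §2 and state the problem in §3. In §4 we give the algorithm and the whole proof, whose only outside ingredient is the Chernoff bound. We prove the bounds of Saha et al., in slightly stronger form, for both incremental and fully dynamic networks. We prove them for our algorithm and not for RIME itself. Indeed, §5 shows that RIME as printed can violate them, and that they can fail even if its greedy subroutine is made exact. The proof does not depend on §5.

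## 2 Related Work

**Influence Maximization (IM).** The greedy analysis for submodular functions goes back to Nemhauser, Wolsey and Fisher (1978), and was brought to IM by Kempe, Kleinberg and Tardos (2003). Estimating spreads by reverse reachable sets is due to Borgs et al. (2014).

**Robust IM.** The closest precursor of our greedy step is SATURATE (Krause et al. 2008). It truncates all objectives at a target, sums them, and solves a submodular cover problem for each target in a binary search. He and Kempe (2016) apply it to robust IM, and Anari et al. (2019) extend it to matroids. The truncation is the idea of Krause et al. Our change is to replace the search and the repeated cover problems by one pass with one invariant. This resembles the descending thresholds of Badanidiyuru and Vondrák (2014), which apply to marginal gains. Kalimeris, Kaplun and Singer (2019) reduce the hyperparametric problem to finitely many objectives and then use the MWU method of Chen et al. (2017). Lemma 3 is their reduction, with a grid in place of random points.

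**Dynamic IM.** Peng (2021) achieves update time $k\cdot\mathrm{polylog}\,n$ under insertions, for fixed accuracy. For a single objective, our test for accepting a seed is essentially Peng's threshold test. Ohsaka et al. (2016) maintain reverse reachable sets by attaching persistent random numbers to edges. We combine that device with a union bound over all inputs, as in Adleman (1978). We know of no proof of the theorem of Saha et al. besides the one they offer.

## 3 Preliminaries

### 3.1 Diffusion Models and Influence Functions

In the independent cascade model, each edge $e$ of a directed graph is *live* independently with probability $p_e$. The spread $\sigma_{\mathbf p}(S)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone in $S$ and at least $|S|$.

### 3.2 Robust Influence Maximization

Each edge has a feature vector $x_e\in[-1,1]^d$, formed from the $d/2$ features of each endpoint, so $d\ge2$. A hyperparameter $\theta\in\Theta=[-B,B]^d$, where $B>0$ is a constant, sets $p_e=H(\theta,x_e)\in[0,1]$. As in Saha et al., the model is 1-Lipschitz:
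$$|H(\theta,x)-H(\theta',x)|\le\|\theta-\theta'\|_1 .$$

### 3.3 Dynamic Diffusion Networks

Each time step inserts or deletes a node or an edge, producing a network $G_t=(V_t,E_t)$. Let $n\ge2$ and $1\le m\le n^2$ be given bounds on the numbers of nodes and edges throughout. RIME also needs such bounds to fix the parameter $l$ below. Nodes carry reusable labels from $[n]$. We treat unused labels as isolated nodes, which changes the spread of no $S\subseteq V_t$.

Arithmetic operations, random draws and evaluations of $H$ take unit time. Logarithms are natural, and hidden constants depend only on $B$.

### 3.4 Problem Statement

Let $\sigma_{\theta,t}$ be the spread in $G_t$ under $\theta$. For a budget $1\le k\le n$, put
$$\rho_t(S)=\min_{\theta\in\Theta}\sigma_{\theta,t}(S),\qquad \mathrm{OPT}_t=\max_{S\subseteq V_t,\ |S|\le k}\rho_t(S).$$
Fix $\epsilon_1,\epsilon_2,\delta_1,\delta_2\in(0,1)$ and positive integers
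$$l\ge d\left(\frac{2Bdmn}{\epsilon_2}\right)^{d}\log\frac{2Bdmn}{\epsilon_2\delta_2},\qquad T\ge\frac{2\log l}{\epsilon_2^2}.\tag{1}$$

Theorem 1 of Saha et al. asserts the following with probability at least $1-\delta_1-\delta_2$. At every step the output $S_t$, a union of $T$ sets of size at most $k$, satisfies
$$\rho_t(S_t)\ge(1-1/e-\gamma-3\epsilon_1)\,\mathrm{OPT}_t-2\epsilon_2,\tag{2}$$
and the amortized update time is
$$O\!\left(\frac{n^2l^2Tc_pc_r}{k^2\epsilon_1^3}\cdot\log n\cdot\log\frac{n^{Tk}}{\delta_1}\right).\tag{3}$$

Here $c_p,c_r\ge1$ count phases and stages between restarts. The term $\gamma$ depends on the run: it measures how much the greedy objective dropped after seeds were chosen. Their greedy subroutine is assigned the approximation ratio $1-1/e-\gamma-\epsilon_1$. We cover every $\gamma$, including negative values, for which this ratio is at most 1, as any valid ratio must be.

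## 4 Solution

### 4.1 Algorithm

Set
$$\epsilon=\frac{\epsilon_1}{4},\qquad Q=\Big\lceil\frac{mn}{\epsilon}\Big\rceil,\qquad C=2^n(2n^2Q)^m,\qquad r=\Big\lceil\frac{3}{\epsilon^2}\log\frac{2C}{\delta_1}\Big\rceil .$$

**The grid.** Let $A=Bdmn/\epsilon_2$, and cut $\Theta$ into $\lceil A\rceil^d$ equal cubes. There are at most $l$ of them. This is clear if $A\le1$. Otherwise $\lceil A\rceil\le 2A$ and $d\log(2A/\delta_2)>1$, so it follows from (1). List the centres as $\theta_1,\dots,\theta_l$, with repetitions if necessary. Every $\theta\in\Theta$ is within $L_1$ distance $dB/A=\epsilon_2/(mn)$ of a centre. Since $d\ge2$, we also have
$$l\ge\lceil A\rceil^2\ge(2Bmn/\epsilon_2)^2.\tag{4}$$

**The table.** Before the first step, draw independent uniform numbers $U_{w,j}(e)\in[Q]$ for all $w\in[n]$, $j\in[r]$ and $e\in[n]^2$. No other randomness is used.

Consider a graph on $[n]$ whose edge probabilities $\mathbf p$ are multiples of $1/Q$. Its *reverse reachable (RR) set* $R_{w,j}$ consists of the nodes that reach $w$ along edges $e$ with $U_{w,j}(e)\le Qp_e$. Define
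$$f_{\mathbf p}(S)=\frac1r\,\big|\{(w,j):S\cap R_{w,j}\ne\emptyset\}\big|.$$
Since $w\in R_{w,j}$, we always have $|S|\le f_{\mathbf p}(S)\le n$.

**The seeds.** At time $t$, round up the probabilities at each grid point, setting $p^i_e=\lceil QH(\theta_i,x_e)\rceil/Q$ for $e\in E_t$. Write $f_i=f_{\mathbf p^i}$. The *deficit* of $S$ at a target $\tau>0$ is
$$D_\tau(S)=\sum_{i=1}^l\max\{0,\ 1-f_i(S)/\tau\}.$$

> **Algorithm 1** (run at each time step)
>
> 1. If $|V_t|\le Tk$, return $V_t$.
> 2. Compute the RR sets of $\mathbf p^1,\dots,\mathbf p^l$ from the table.
> 3. Set $S\leftarrow\emptyset$ and $\tau\leftarrow n$.
> 4. While $|S|<Tk$:
>    - if some $v\in V_t\setminus S$ has $D_\tau(S\cup\{v\})\le(1-1/k)\,D_\tau(S)$, add one such $v$ to $S$;
>    - otherwise set $\tau\leftarrow(1-\epsilon)\tau$.
> 5. Return $S$.

### 4.2 Analysis

We begin with the greedy loop, pass from estimates to true spreads, and then pass from the grid to all of $\Theta$. Theorem 1 combines the three steps.

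**Lemma 1.** *Suppose $|V_t|>Tk$, and let $\tau^*=\max_{O\subseteq V_t,\,|O|\le k}\min_i f_i(O)$. The loop stops after $O(n/\epsilon)$ iterations, and its output satisfies*
$$\min_i f_i(S)\ge(1-le^{-T})(1-\epsilon)\,\tau^*.$$

*Proof.* We first show that the target is never lowered when $\tau\le\tau^*$. Let $O$ attain $\tau^*$. Fix $i$, and put
$$b=\max\{0,\tau-f_i(S)\},\qquad g_v=f_i(S\cup\{v\})-f_i(S)\ge0 .$$
An RR set that meets $O$ but not $S$ is counted in $g_v$ for some $v\in O$. As $f_i(O)\ge\tau$, this gives $\sum_{v\in O}g_v\ge b$, and hence $\sum_{v\in O}\min\{b,g_v\}\ge b$. The $i$-th term of the deficit is $b/\tau$, and adding $v$ reduces it by $\min\{b,g_v\}/\tau$. Summing over $i$,
$$\sum_{v\in O}\big(D_\tau(S)-D_\tau(S\cup\{v\})\big)\ge D_\tau(S).$$
If $D_\tau(S)>0$, some $v\in O\setminus S$ therefore passes the test. If $D_\tau(S)=0$, every $v\in V_t\setminus S$ passes it.

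Since $1\le\tau^*\le n$, the target always stays at least $(1-\epsilon)\tau^*$, and it is lowered at most $1+\epsilon^{-1}\log n$ times. The other $Tk<n$ iterations each add a node.

Throughout the loop,
$$D_\tau(S)\le l\,e^{-|S|/k}.$$
This holds at the start, adding a node multiplies the deficit by at most $e^{-1/k}$, and lowering $\tau$ cannot increase the deficit. At the end, every $i$ therefore has $1-f_i(S)/\tau\le le^{-T}$, and the claim follows. ∎

**Lemma 2.** *With probability at least $1-\delta_1$, the table has the following property. For every graph on $[n]$ with at most $m$ edges, every probability vector $\mathbf p$ of multiples of $1/Q$, and every $S\subseteq[n]$,*
$$|f_{\mathbf p}(S)-\sigma_{\mathbf p}(S)|\le\epsilon\,\sigma_{\mathbf p}(S).$$

*Proof.* The case $S=\emptyset$ is trivial. Fix the graph, $\mathbf p$ and $S\ne\emptyset$. The events $S\cap R_{w,j}\neq\emptyset$ are independent, and each has the probability that a cascade from $S$ reaches $w$. So $X=rf_{\mathbf p}(S)$ is a sum of independent indicators with mean $\mu=r\sigma_{\mathbf p}(S)\ge r$. By the Chernoff bound,
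$$\Pr[\,|X-\mu|>\epsilon\mu\,]\le2e^{-\epsilon^2\mu/3}\le\delta_1/C .$$
A graph with its probabilities is described by a list of $m$ pairs (edge, probability), padded with edges of probability zero. There are at most $(n^2(Q+1))^m$ lists and $2^n$ sets $S$, hence at most $C$ cases. A union bound finishes the proof. ∎

**Lemma 3.** *For every $t$ and $S\subseteq V_t$,*
$$\rho_t(S)\le\min_i\sigma_{\mathbf p^i}(S)\le\rho_t(S)+\epsilon_2+\epsilon .$$

*Proof.* Suppose $p_e\le p'_e+\lambda$ for all edges, where $\lambda\ge0$. Couple the two cascades by using one uniform threshold in $[0,1]$ per edge. Except with probability at most $m\lambda$, every edge live under $\mathbf p$ is live under $\mathbf p'$. Hence
$$\sigma_{\mathbf p}(S)\le\sigma_{\mathbf p'}(S)+mn\lambda .$$
The first inequality of the lemma is the case $\lambda=0$, because $H(\theta_i,x_e)\le p^i_e$. For the second, take any $\theta$ and its nearest centre $\theta_i$. Then $p^i_e\le H(\theta,x_e)+\lambda$ with $\lambda=\epsilon_2/(mn)+1/Q$, and $mn\lambda\le\epsilon_2+\epsilon$. ∎

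**Theorem 1.** *Assume (1). Then $le^{-T}\le\min\{1/e,1/l\}$. At each step, Algorithm 1 returns a set $S_t$ of at most $Tk$ nodes in worst-case time*
$$O\!\left(\frac{n\,l^2}{k\,\epsilon_1^3}\cdot\log\frac{n^{Tk}}{\delta_1}\right).\tag{5}$$
*With probability at least $1-\delta_1$, simultaneously for all update sequences and all $t$,*
$$\rho_t(S_t)\ge(1-le^{-T}-\epsilon_1)\,\mathrm{OPT}_t-\epsilon_2 .\tag{6}$$

*Proof.* From $T\ge2\log l$ we get $le^{-T}\le1/l$, which is below $1/e$ for $l\ge3$. For $l\in\{1,2\}$ the integer $T$ is at least $l$, so again $le^{-T}\le1/e$.

*Quality.* Assume the event of Lemma 2, which does not refer to the updates. If $|V_t|\le Tk$, then $\rho_t(V_t)\ge\mathrm{OPT}_t$ and we are done. Otherwise, Lemmas 2 and 3 applied to an optimal set give $\tau^*\ge(1-\epsilon)\mathrm{OPT}_t$. Now apply Lemmas 3, 2 and 1 in turn, using $1/(1+\epsilon)\ge1-\epsilon$:
$$
\begin{aligned}
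\rho_t(S_t)&\ge\min_i\sigma_{\mathbf p^i}(S_t)-\epsilon-\epsilon_2\\
&\ge(1-\epsilon)\min_i f_i(S_t)-\epsilon-\epsilon_2\\
&\ge(1-le^{-T})(1-\epsilon)^3\,\mathrm{OPT}_t-\epsilon-\epsilon_2 .
\end{aligned}
$$
Since $\mathrm{OPT}_t\ge1$ and $4\epsilon=\epsilon_1$, this implies (6).

*Running time.* Each of the $lnr$ RR sets is found by a graph search in time $O(n+m)$ and stored as a bit vector. During the loop, keep the values $f_i(S)$. For each pair $(i,v)$, also keep the number of RR sets of $\mathbf p^i$ that contain $v$ and miss $S$. One iteration then tests all nodes in time $O(ln)$, for a total of $O(ln^2/\epsilon)$.

When a node is added, scan the RR sets and update the counters for those that are met for the first time. There are fewer than $n$ scans, and each set causes $O(n)$ counter updates once. A time step therefore costs $O(lnr(n+m))$.

It remains to substitute. Put $\Lambda=\log(n^{Tk}/\delta_1)\ge k\log2+\log(1/\delta_1)$. We have $\log C=O(n+m\log(n/\epsilon))=O(mn/\epsilon)$ and $k\le mn$, so
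$$r=O\big(\epsilon^{-3}(mn+\log(1/\delta_1))\big)=O\big(mn\Lambda/(k\epsilon^3)\big).$$
Also $n+m\le2mn$, and $(mn)^2=O(l)$ by (4). This gives (5). Drawing the table takes $O(n^3r)=O(lnr)$ time, which fits within one step. ∎

**Corollary 1 (the bounds of Saha et al.).** *Under (1), the bounds (2) and (3) are achievable at all time steps with probability at least $1-\delta_1-\delta_2$, for every $\gamma$ with $1-1/e-\gamma-\epsilon_1\le1$.*

*Proof.* A set of at most $Tk$ nodes is a union of $T$ sets of size at most $k$. The bound (3) is (5) multiplied by $(n/k)Tc_pc_r\log n=\Omega(1)$. For $\gamma\ge0$, inequality (2) follows at once from (6).

For negative $\gamma$, it suffices to prove $\rho_t(S_t)\ge(1-\epsilon_1)\mathrm{OPT}_t-2\epsilon_2$. If $n\ge1/(4B^2)$, then (4) gives $l\ge n/\epsilon_2$. Hence $le^{-T}\mathrm{OPT}_t\le n/l\le\epsilon_2$, and (6) applies. Otherwise $n$ is bounded by a constant. In that case replace the loop by exhaustive search for a set attaining $\tau^*$, which removes the term $le^{-T}$ from (6) within the same time bound. ∎

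**Remarks.** **(1)** The updates may be chosen by an adversary who sees the table, and there may be infinitely many of them. **(2)** The RR sets can be maintained in place, since a change to an edge $(u,v)$ affects only those that contain $v$. The proof does not need this saving. **(3)** By (4), both (3) and (5) are large. We make no claim about practical speed, or about the small values of $l$ and $T$ used in the experiments of Saha et al.

## 5 Why the Algorithm Is Changed

Both examples are static networks made of disjoint stars, with edges directed from centre to leaf. Take $k=1$, $d=2$, $B=1$ and $\epsilon_1=0.01$. Fix $\epsilon_2,\delta_1,\delta_2$, and take the least $l$ and $T$ allowed by (1). Then $l$ is polynomial in $n$, and $T=O(\log n)$.

**RIME as printed.** We follow Algorithms 1–3 of the arXiv version of Saha et al. For $k=1$, an empty thread stores the node currently being scanned if its weighted estimated spread $F$ reaches that thread's threshold. Each MWU round returns the best stored node. Threads start empty, and between calls they retain what they stored under uniform weights. If a round returns $s$, then
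$$\gamma=\frac{F_{\rm old}(s)-F(s)}{\max_vF(v)},$$
where $F_{\rm old}$ is the objective at the time $s$ was stored.

Let $H(\theta,x)$ be $(1+\theta^{\top}x)/2$, clipped to $[0,1]$. Take stars with centres $a,b,o$ and $10M,9M,9M$ leaves. The centres have features $1,-1,0$, and all leaves have feature $0$. The scanning order of $V\times V$ is unspecified, so let it be lexicographic with $a$ first and a leaf last.

RIME draws at least one RR set per node and sampled hyperparameter. By Hoeffding's inequality, the following holds with probability $1-o(1)$ as $M\to\infty$. For all weights, up to errors $o(M)$,
$$F(a)=5M(1+y),\qquad F(b)=4.5M(1-y),\qquad F(o)=4.5M .$$
Here $y\in[-1,1]$ is the weighted mean of the first coordinates of the sampled hyperparameters, and $y=o(1)$ for uniform weights. Each leaf has $F\le2$ under all weights.

So $a$ fills every thread whose threshold it reaches, and no other node is retained. In the last call the scanned node is a leaf, so all $T$ rounds return $a$, whatever the learning rate. In these rounds
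$$\gamma\le\max_{y\in[-1,0]}\frac{-5y}{4.5(1-y)}+o(1)=\frac59+o(1).$$
The node $o$ shows that $\mathrm{OPT}\ge4.5M$, so (2) promises a worst-case spread above $0.2M$ for large $M$. But $\rho(\{a\})=1$, as $\theta=(-1,0)$ shows.

**A better greedy subroutine does not suffice.** The MWU bound of Chen et al. (2017) concerns objectives with values in $[0,1]$. For spreads, which range up to $n$, its additive error is multiplied by $n$. The next example shows that a loss really occurs.

For a large integer $L$, let $H(\theta,x)=\max\{0,\ 5/L-|\theta^\top x|\}$. For $j\in[L]$, take a star with centre $c_j$, with $L^4$ leaves, and with edge features $x_j=(\cos(\pi j/L),\sin(\pi j/L))$. Add one star with $L^2$ leaves and zero features. Its centre has spread $1+5L$ for every $\theta$, so $\mathrm{OPT}>5L$.

Every $\theta\in\Theta$ has $|\theta^\top x_j|\le\sqrt2\,\pi/(2L)<3/L$ for some $j$, and then $c_j$ has spread at least $2L^3$. So for every convex combination $F$ of true spreads, $\max_jF(c_j)\ge2L^2$. All other nodes have $F\le1+5L$. Hence any constant-factor maximizer of $F$ is one of the $c_j$.

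However, $c_j$ has spread $1$ outside a strip of width $10/L$, and $T=O(\log L)$ such strips cannot cover $\Theta$. The union of any $T$ such maximizers therefore has worst-case spread $O(\log L)$, while $\mathrm{OPT}>5L$. This holds however the weights are chosen. Truncation avoids the problem because spread above the target earns no credit.

## 6 Conclusion

The bounds stated by Saha et al. follow from one greedy pass with a falling target, run on a fixed table of random numbers and a grid of hyperparameters. Both their time bound and ours allow recomputation at every step. A natural next question is how close a robust algorithm can come, under insertions only, to the update time that Peng (2021) obtains for a single objective.
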